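\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Alg.}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Co}{\mathrm{Co}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\res}{\mathrm{res}}

\title{Convex Hulls of Reachable Sets of Smooth Systems in Time $\eps^{-n/2-O(1)}$:\\
A Convex Duality Approach to Adversarial Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In state dimension $n$, about $\eps^{-(n-1)/2}$ well-chosen trajectories determine the convex hull of a reachable set to accuracy $\eps$. However, general-purpose methods with guarantees resolve the state space at scale $\eps$ or finer, and their cost bounds are at least $\eps^{-n}$. We close this gap up to a power of $\eps$ that does not depend on $n$. We consider Lipschitz differential equations with Lipschitz Jacobian and bounded trajectories. Initial states and disturbances lie in arbitrary compact sets, accessed through nearest-point and Hamiltonian-maximization oracles. We give a randomized algorithm that returns $O(\eps^{-n/2})$ trajectories after an expected $O(\eps^{-n/2-13})$ real operations and oracle calls. These trajectories always determine the convex hull within $\eps$, and they contain an $\eps$-optimal solution for every $1$-Lipschitz, $1$-semiconvex terminal reward. Even one value of the support function requires $\Omega(\eps^{-(n-1)/2})$ oracle calls, so the complexity exponent of the problem is $n/2+O(1)$. The method solves a convex program for the squared distance to the reachable set on a grid of spacing $\sqrt\eps$, and samples adversarial disturbances from its dual solution. The result is theoretical, and its constants depend on $n$ and on the smoothness bound.
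\end{abstract}

\noindent\textbf{Keywords:} Reachability analysis, adversarial sampling, computational complexity

\section{Introduction}

To verify a controller or plan a robust trajectory, one must know how far disturbances can push a system. Lew and Pavone \cite{LP} proposed to simulate randomly chosen uncertainties and take the convex hull of the resulting states. They proved that this estimator converges, and observed that moving the samples adversarially makes it much more accurate. They also raised the question of how samples are best selected, and left rates of convergence open.

The number of samples needed is not the obstacle. Any bounded convex set in $\R^n$ is within $\eps$ of a polytope with $O(\eps^{-(n-1)/2})$ vertices \cite{Dudley,BI}. The difficulty is to find the right trajectories, since each one nearly solves a nonconvex optimal control problem over an infinite-dimensional set of disturbances. Independent random disturbances average out, and gradient ascent can stop at a local maximum. Dynamic programming is global, but it makes a rounding error at every time step. These errors add up, and standard analyses require a grid of spacing $\eps$ or less. This leaves a factor of two in the exponent between the size of the answer and the cost of computing it.

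\paragraph{Contributions}
We remove this factor, up to an additive constant in the exponent. The results hold for continuous-time systems with Lipschitz Jacobian and bounded trajectories, in the oracle model of Section~\ref{sec:problem}. The uncertainty sets can be any compact sets, and no controllability, uniqueness or genericity assumption is made.
\begin{enumerate}
\item We formulate a convex program, on a grid of spacing of order $\sqrt\eps$, that gives certified lower bounds on the squared distance to the reachable set (Theorem~\ref{thm:sound}).
\item We turn its dual solution into a distribution over disturbance signals. On average, the sampled trajectories attain the lower bounds within $O(\eps)$ (Theorem~\ref{thm:round}).
\item We obtain an algorithm of expected cost $O(\eps^{-n/2-13})$. Its output determines within $\eps$ the convex hull and the maximum of every $1$-Lipschitz, $1$-semiconvex function of the terminal state (Theorem~\ref{thm:main}).
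\item We show, by standard arguments, that the size of the output is optimal up to a constant and that the term $n/2$ in the cost cannot be reduced by more than $1/2$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Related work}
Finite-sample bounds for the estimator of \cite{LP} are proved in \cite{LJBP,LBJP}. They rely on covering the input set or its boundary, so their exponent grows with the number of uncertain variables. Lower bounds of order $\eps^{-n}$ for recovering the reachable set itself from i.i.d.\ samples are given in \cite{LTSM}. The closest result is that of Lew, Bonalli and Pavone \cite{LBP}. They assume that the disturbance enters affinely through an invertible matrix and that the uncertainty sets have smooth, positively curved boundaries (the initial set may also be a point). The convex hull is then generated by extremals indexed by a sphere, and $O(\eps^{-(n-1)/2})$ of them suffice. On that class their method is faster than ours. Boxes and disturbances acting in fewer than $n$ directions fall outside that class and are treated there by relaxation. In these cases, singular arcs can occur and the initial costate no longer determines the extremal.

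For general systems, the guarantees we know come from grids. Monotone Hamilton--Jacobi schemes with mesh $\Delta$ have error $O(\sqrt\Delta)$ \cite{CL}. First-order convergence, where available, leads to a cost $\tilde O(\eps^{-n})$ \cite{AL}. The set-valued Euler scheme with step $h$ has error $O(h+\Delta/h)$ \cite{BR}, and tracking only the boundary saves one dimension \cite{RW}. Max-plus methods \cite{AGL} exploit semiconvexity, and the count $\eps^{-n/2}$ is known there for representing a single function \cite{GMQ}. However, propagation accumulates a projection error $O(\Delta^2/h)$ \cite{AGL3}, so that $h\approx\eps$ again requires $\Delta\approx\eps$. Multilevel methods reach $\tilde O(\eps^{-(n+1)/2})$ or better for one optimal control problem, under growth assumptions near its optimal trajectories \cite{AGL2,AGL3}. We know of no earlier bound $\eps^{-n/2-O(1)}$ for the class considered here, even for a single linear objective.

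Several of our ingredients are classical. Duality between subsolutions and occupation measures \cite{Vinter} underlies the moment hierarchy \cite{LHPT}, whose rates are studied in \cite{KHJ,STL}, and is related to approximate linear programming \cite{dFVR}. Mollifying subsolutions by Jensen's inequality is a standard device (see, e.g., \cite{Krylov}), as is regularization by quadratic envelopes \cite{LL}. Selecting nearest points to an outer sphere comes from \cite{Dudley,BI}. Our solver combines exponential weights \cite{FS}, online gradient descent \cite{Zinkevich} and the coordinate weighting of \cite{Sherman}.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ at the origin, $\Co$ for the convex hull and $d_H$ for the Hausdorff distance. On the torus $\T=\R^n/2\pi\mathbb Z^n$, the distance from $y$ to $2\pi\mathbb Z^n$ is $|y|_\T$. It is at most $R=\pi\sqrt n$, and we set $\beta=R^2/2$. The letters $c,C$ denote positive constants that can be computed from $n$ and the constant $L$ below. They may change between occurrences, while $C_0,C_1,C_2$ are fixed.

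\section{Problem Formulation}\label{sec:problem}

Let $\X_0\subset\R^n$ and $\W\subset\R^{n_w}$ be nonempty compact sets. We study the system
\begin{equation}\label{eq:ode}
\dot x(t)=f(t,x(t),w(t)),\qquad t\in[0,1],\qquad x(0)\in\X_0,
\end{equation}
where $w:[0,1]\to\W$ is measurable. The reachable set $\X_t$ consists of all possible states $x(t)$, and we write $\X=\X_1$. The signal $w$ collects controls and disturbances. Constant uncertain parameters are appended to the state with zero velocity. This preserves the time correlations emphasized in \cite{LP}, and these parameters count towards $n$.

\begin{assumption}[Smoothness]\label{as:smooth}
The map $f$ is continuous, and differentiable in $x$. All trajectories of \eqref{eq:ode} stay in $B_1$. For some known $L\ge1$, on $[0,1]\times B_2\times\W$, we have $|f|\le L$, $f$ is $L$-Lipschitz in $(t,x)$, and $\nabla_xf$ is $L$-Lipschitz in $x$.
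\end{assumption}

The unit horizon and the unit ball are normalizations, obtained by rescaling time and space.

\begin{assumption}[Oracles]\label{as:oracle}
Each of the following has unit cost: evaluating $f$ and $\nabla_xf$; finding a maximizer $w\in\W$ of $q\cdot f(t,x,w)$ for given $(t,x,q)$; and finding a point of $\X_0$ nearest to a given point. Real arithmetic, comparisons, rounding, elementary functions and uniform random numbers also have unit cost.
\end{assumption}

The maximization over $w$ is the one used by Hamilton--Jacobi solvers. It is explicit if $f$ is affine in $w$ and $\W$ is a box or an ellipsoid. The dimension $n_w$ matters only through these oracles.

We ask for a finite set that can replace $\X$ in a large class of queries.

\begin{definition}[Representative Sample]
Let $\Phi$ be the set of $1$-Lipschitz functions $\varphi:B_2\to\R$ that are $1$-semiconvex, meaning that $\varphi+\frac12|\cdot|^2$ is convex. A finite set $A\subset B_2$ is \emph{$\eps$-representative} if
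\[
\Big|\max_{A}\varphi-\sup_{\X}\varphi\Big|\le\eps\qquad\text{for all }\varphi\in\Phi .
\]
\end{definition}

Taking linear functions $\varphi$ shows that such a set satisfies $d_H(\Co(A),\Co(\X))\le\eps$. Assumptions~\ref{as:smooth} and~\ref{as:oracle} are in force throughout the paper.

\section{Certified Reachability Analysis using a Spectral Convex Program}\label{sec:cert}

We first move to the torus. Multiply $f$ by a smooth nonnegative cutoff that equals $1$ on $B_{3/2}$ and is supported in the interior of $B_2$. Then extend it $2\pi$-periodically in each coordinate of $x$. The trajectories do not change, the oracles remain available, and the bounds of Assumption~\ref{as:smooth} hold globally with $C$ in place of $L$. We still call the result $f$.

Our unknown is the function $D_t(y)=\frac12\inf_{x\in\X_t}|y-x|_\T^2$. The following formal computation motivates the construction and is not used in the proofs. If $q=\nabla D_t(y)$, then $y-q$ is the nearest reachable state and $D_t(y)=\frac12|q|^2$. Hence, for any $\lambda$,
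\begin{equation}\label{eq:hj}
\partial_tD_t(y)+\max_{w\in\W}q\cdot f(t,y-q,w)+\tfrac\lambda2|q|^2-\lambda D_t(y)\le0 .
\end{equation}
The last two terms cancel for $D_t$. For other functions they matter: when $\lambda$ is large, they make the inequality convex in $q$.

To make this precise, let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ on $B_R$, and zero outside $B_{2R}$. Let $\psi(q)=\frac12|q|^2$ on $B_{3R}$ and $\psi(q)=3R|q|-\frac92R^2$ elsewhere. Define
\[
H_w(t,y,q)=\chi(q)\,q\cdot f(t,y-q,w)+\lambda\psi(q),\qquad H=\max_{w\in\W}H_w .
\]
We fix $\lambda=\lambda(n,L)$ such that $H_w+\frac\lambda2|y|^2$ is jointly convex in $(y,q)$ (Lemma~\ref{lem:H}).

\paragraph{Discretization}
Let $m$ be an integer larger than a suitable constant $C$. It will be of order $\eps^{-1/2}$. Set
\[
s=3n+1,\qquad d=sm,\qquad N=m^4,\qquad h=1/N,\qquad t_k=kh,\qquad G=\tfrac{2\pi}{2d+1}\{-d,\dots,d\}^n .
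\]
We identify each function on $G$ with its trigonometric interpolant of degree at most $d$ in each variable. Gradients and convolutions refer to this interpolant. We smooth with the generalized Jackson kernel \cite{DL}
\[
K(z)\ \propto\ \prod_{l=1}^n\Big(\frac{\sin(mz_l/2)}{\sin(z_l/2)}\Big)^{2s},
\]
normalized to be a probability density on $[-\pi,\pi)^n$.

Let $\cS$ be the cube of all $S=(S_0,\dots,S_N)$ with $S_k:G\to[-\beta,\beta]$. For $g\in G$ and $0\le k<N$, define the residuals
\begin{align*}
r_{0,g}(S)&=S_0(g)-D_0(g),\\
r_{k+1,g}(S)&=\frac{S_{k+1}(g)-(1+\lambda h)S_k(g)}{h}+H\big(t_k,g,\nabla S_k(g)\big).
\end{align*}
We add one more index $\emptyset$, with $r_\emptyset=0$, and call the full index set $I$. All residuals are convex in $S$, and $\res(S)=\max_{i\in I}r_i(S)$ is nonnegative. For each $g$, at most $3^n$ oracle calls give a point $\xi(g)\in\X_0$ with $D_0(g)=\frac12|g-\xi(g)|^2_\T$.

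This scheme is not monotone, and it imposes \eqref{eq:hj} only at grid points. Nevertheless, one smoothing step turns any $S$ into a bound that holds everywhere.

\begin{theorem}[Certified Distance Bounds]\label{thm:sound}
There is a constant $C_1$ such that, for all $S\in\cS$, $y\in\R^n$ and $x\in\X$,
\[
c_S(y):=(K*S_N)(y)-C_1\big(\res(S)+m^{-2}\big)\ \le\ \tfrac12|y-x|^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sound}, and the idea is as follows. Convolution with $K$ is an average over grid points that commutes exactly with gradients and with time differences. By joint convexity, averaging the residuals costs only the variance of $K$, which is $O(m^{-2})$. This cost is paid per unit of time, whereas an interpolation error would be paid at each step.

To obtain good bounds on average over a probability vector $\nu$ on $G$, we maximize $\sum_y\nu(y)c_S(y)$. This is the convex program
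\begin{equation}\label{eq:program}
\min_{S\in\cS}\ \max_{i\in I}F_i(S),\qquad F_i(S)=C_1r_i(S)-\sum_{y\in G}\nu(y)(K*S_N)(y).
\end{equation}

\section{Adversarial Sampling from the Dual Solution}\label{sec:sampling}

Problem \eqref{eq:program} has $O(m^{n+4})$ variables. A solver whose cost is quadratic in this number would lose the whole gain. We therefore use one whose iteration count depends only logarithmically on the size of the problem.

\begin{lemma}[Solver]\label{lem:solver}
Let $(F_i)_{i\in I}$ be finitely many convex functions on a cube with sides $[-\beta,\beta]$, with $|F_i|\le\Gamma$. Suppose that the computed subgradients satisfy $|\partial_lF_i|\le M_{il}$, where $M$ has no zero column and $\sum_lM_{il}\le\Gamma$ for all $i$. Starting from $S^1=0$, iterate
\[
p_i^j\propto\exp\Big(\zeta\sum_{j'<j}F_i(S^{j'})\Big),\qquad
S_l^{j+1}=\mathrm{Proj}_{[-\beta,\beta]}\Big(S^j_l-\alpha\,\frac{\sum_ip_i^j\,\partial_lF_i(S^j)}{\sum_ip^j_iM_{il}}\Big),
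\]
where $p^j$ is a probability vector and $l$ runs over the coordinates. Let $F_i^j(U)=F_i(S^j)+\partial F_i(S^j)\cdot(U-S^j)$. For $0<\eta\le\Gamma$, there are explicit $\alpha,\zeta$ and $J\le C(\Gamma/\eta)^3\log(2|I|)$ such that $\bar S=\frac1J\sum_{j=1}^JS^j$ satisfies
\begin{equation}\label{eq:gap}
\max_iF_i(\bar S)\le\frac1J\sum_{j=1}^J\sum_{i\in I}p_i^jF_i^j(U)+\eta\qquad\text{for every $U$ in the cube.}
\end{equation}
\end{lemma}

We apply this solver to \eqref{eq:program} with $\eta=m^{-2}$. To compute a subgradient of $r_{k+1,g}$ at iteration $j$, we form
\begin{equation}\label{eq:record}
\hat q=\nabla S_k^j(g),\qquad w\in\arg\max_{w'\in\W}H_{w'}(t_k,g,\hat q),\qquad v=\nabla_qH_w(t_k,g,\hat q),
\end{equation}
and we record $(w,v)$ together with the weight $p^j_{k+1,g}$.

These records define a distribution over disturbances. Let $\tilde K$ be the periodic function that, on $[-\pi,\pi)^n$, equals $K$ where $\|z\|_\infty\le m^{1/n-1}$ and vanishes elsewhere. Each translate of its support contains $O(m)$ grid points.

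\begin{alg}[\textbf{Sample}]\label{alg:sample}
\emph{Input:} a target $Y_N\in\R^n$. \emph{Output:} a trajectory aimed at the target.
\begin{enumerate}
\item For $k=N-1,\dots,0$, draw $(g,j)$ with probability proportional to $p^j_{k+1,g}\tilde K(Y_{k+1}-g)$. With the recorded pair $(w,v)$, set $w_k=w$ and $Y_k=Y_{k+1}-hv$.
\item Draw $(g,j)$ with probability proportional to $p^j_{0,g}\tilde K(Y_0-g)$, and set $x_0=\xi(g)$.
\item Propagate $x_{k+1}=x_k+hf(t_k,x_k,w_k)$. Return $x_N$, along with $x_0$ and $(w_k)$.
\end{enumerate}
\end{alg}

The draws are well defined, because all weights $p^j_i$ are positive and $\tilde K(y-g)>0$ for the grid point $g$ nearest to $y$. Note that neither $Y_k$ nor $x_k$ is ever rounded to the grid.

\begin{theorem}[Near-Optimality of Dual Samples]\label{thm:round}
Run the solver on \eqref{eq:program} with $\eta=m^{-2}$. Draw $y\sim\nu$ and, independently, let $z\in\R^n$ be the sum of two independent draws from $K$. Let $x=\mathbf{Sample}(y+z)$. Then
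\[
\E\,\tfrac12|y+z-x|_\T^2\ \le\ \E\,c_{\bar S}(y)+Cm^{-2}.
\]
\end{theorem}

By Theorem~\ref{thm:sound}, no trajectory ends closer to $y$ than $c_{\bar S}(y)$ allows. The guarantee is therefore global, although the underlying optimal control problem is nonconvex. The proof, in Appendix~\ref{app:round}, considers the expected squared distance achieved by the sampler itself. After smoothing, this function belongs to $\cS$ and satisfies the linearized constraints on average. It can then be used as $U$ in \eqref{eq:gap}.

It remains to pass from a guarantee on average to a guarantee for every target. We do so by discarding targets as soon as their samples are certified.

\begin{alg}[\textbf{dualUP}]\label{alg:main}
\emph{Parameter:} $m$. \emph{Output:} a representative sample $A$.

Start from $A=\emptyset$ and $\Y=G\cap B_{1.6}$. While $\Y\neq\emptyset$, perform the following round.
\begin{enumerate}
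\item Run the solver on \eqref{eq:program}, with $\nu$ uniform on $\Y$.
\item For each $y\in\Y$, draw $z$ as in Theorem~\ref{thm:round} and compute $x^\pm=\mathbf{Sample}(y\pm z)$ and
\[
Z(y)=\tfrac14|y+z-x^+|^2+\tfrac14|y-z-x^-|^2+\tfrac32|z|^2-c_{\bar S}(y).
\]
\item For each $y$ with $Z(y)\le(C_2+1)m^{-2}$, add its two points $x^\pm$ to $A$ and remove $y$ from $\Y$.
\end{enumerate}
The constant $C_2$ is fixed in \eqref{eq:EZ}.
\end{alg}

\section{Results and Applications}\label{sec:results}

\begin{theorem}[Complexity of (\textbf{dualUP})]\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:oracle}, there are constants $C_0,C$ depending only on $n$ and $L$ such that the following holds for $0<\eps\le1$ and $m=\lceil C_0\eps^{-1/2}\rceil$.
\begin{enumerate}
\item[(a)] (\textbf{dualUP}) terminates almost surely, and its expected cost is at most $C\eps^{-n/2-13}$.
\item[(b)] Its output $A$ is always $\eps$-representative and has at most $C\eps^{-n/2}$ points. Each point comes with an initial state in $\X_0$ and a piecewise constant disturbance. The exact terminal states of these trajectories also form an $\eps$-representative set.
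\item[(c)] An explicit subset $A'\subset A$ of at most $C\eps^{-(n-1)/2}$ points satisfies $d_H(\Co(A'),\Co(\X))\le\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~\ref{thm:round} shows that each round removes an expected fraction at least $cm^{-2}$ of the targets. Theorem~\ref{thm:sound} shows that each accepted pair is nearly optimal for its target. A single run then answers all of the following queries, which need not be known in advance.

\begin{corollary}\label{cor:app}
Let $A$ be $\eps$-representative.
\begin{enumerate}
\item \emph{Outer-approximation:} $\X\subset\Co(A)+B_\eps$.
\item \emph{Verification:} for every nonempty closed convex set $\mathcal C$, the largest distance to $\mathcal C$ over $\X$ is within $\eps$ of the largest distance over $A$.
\item \emph{Obstacle clearance:} for every closed set $\mathcal O$ meeting $B_1$, convex or not,
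\[
|\dist(A,\mathcal O)^2-\dist(\X,\mathcal O)^2|\le6\eps .
\]
\end{enumerate}
Moreover, for every $\varphi\in\Phi$, one of the trajectories of Theorem~\ref{thm:main}(b) is globally $\eps$-optimal for the problem of maximizing $\varphi(x(1))$ subject to \eqref{eq:ode}.
\end{corollary}

\begin{proof}
Take $\varphi$ linear, $\varphi=\dist(\cdot,\mathcal C)$, and $\varphi=-\frac16\dist(\cdot,\mathcal O)^2$, respectively. The last function is in $\Phi$ because $\dist(\cdot,\mathcal O)\le3$ on $B_2$ and $|x|^2-\dist(x,\mathcal O)^2$ is a supremum of affine functions. The final claim restates Theorem~\ref{thm:main}(b).
\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $n\ge2$ and let $\eps$ be small enough.
\begin{enumerate}
\item[(a)] For $f=0$ and $\X_0=B_1$, every $\eps$-representative set has at least $c\eps^{-n/2}$ points. Every finite set whose convex hull is within $\eps$ of $\Co(\X)$ has at least $c\eps^{-(n-1)/2}$ points.
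\item[(b)] Suppose that a randomized algorithm using the oracles of Assumption~\ref{as:oracle} estimates $\sup_{x\in\X}e_n\cdot x$ within $\eps$, with probability at least $2/3$, for every system satisfying Assumption~\ref{as:smooth}. Here $e_n$ is the last basis vector. Then on some such system it makes at least $c\eps^{-(n-1)/2}$ oracle calls in expectation.
\end{enumerate}
\end{theorem}

Thus the best possible exponent of $1/\eps$ for computing $\Co(\X)$ lies between $n/2-1/2$ and $n/2+13$. We comment on the scope of this conclusion.

\paragraph{Intermediate times}
The set $\X_t$ is the time-one reachable set of $(\tau,x,w)\mapsto tf(t\tau,x,w)$, which satisfies the assumptions with the same $L$. Also, $d_H(\X_t,\X_{t'})\le L|t-t'|$. Hence $\lceil L/\eps\rceil$ runs give $2\eps$-representative samples for all $t\in[0,1]$, at expected cost $O(\eps^{-n/2-14})$.

\paragraph{Nonconvex reachable sets}
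Taking a single point for $\mathcal O$ gives $d_H(A,\X)=O(\sqrt\eps)$. We do not obtain accuracy $\eps$ in this distance, and no set of $O(\eps^{-n/2})$ points can achieve it when $\X$ is a ball.

\paragraph{Limitations}
The additive term $13$ has not been optimized, and our exponent is below $n$ only when $n>26$. The constants grow at least exponentially with $n$ and $L$. Theorem~\ref{thm:main} is therefore a statement about complexity and does not provide a real-time method. It also concerns continuous time, and does not cover the arbitrary discrete-time maps allowed in \cite{LP}.

\section{Conclusion}

For smooth continuous-time systems with arbitrary compact uncertainty sets, and with the oracles above, finding trajectories that approximate the convex hull costs little more than the worst-case size of the answer. The extra power of $1/\eps$ does not depend on the dimension. The adversarial distribution that achieves this is the smoothed dual solution of a convex program. Two questions remain open here. The first is the true additive constant in the exponent. The second is whether a similar saving is possible for differential games, where the convexity that we use is lost.

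\appendix

\section{Properties of the Hamiltonian and the Kernel}

\begin{lemma}\label{lem:H}
For a suitable $\lambda=\lambda(n,L)>0$ and all $(t,w)$, the function $H_w(t,\cdot,\cdot)$ is $C^1$ and periodic in $y$, and:
\begin{enumerate}
\item[(H1)] $|\nabla_yH_w|$, $|\nabla_qH_w|$ and $|q\cdot\nabla_qH_w-H_w|$ are at most $C$;
\item[(H2)] $H_w+\frac\lambda2|y|^2$ is convex in $(y,q)\in\R^{2n}$;
\item[(H3)] $H_w=q\cdot f(t,y-q,w)+\frac\lambda2|q|^2$ for $|q|\le R$.
\end{enumerate}
Consequently, $H$ is $C$-Lipschitz in $(y,q)$ and also satisfies (H2).
\end{lemma}

\begin{proof}
The factors $\chi(q)q$ and $f(t,y-q,w)$ are bounded and have bounded Lipschitz derivatives in $(y,q)$. Let $\lambda>0$ be a Lipschitz constant for the gradient of their inner product. On the open set $\{|q|<3R\}$, the function in (H2) is this inner product plus $\frac\lambda2(|y|^2+|q|^2)$, so it is convex there. On the open set $\{|q|>2R\}$, it agrees with the convex function $\lambda\psi(q)+\frac\lambda2|y|^2$. It is thus locally convex on $\R^{2n}$, and hence convex.

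The bounds (H1) are clear for $|q|\le3R$. For $|q|>3R$, we have $|\nabla\psi|=3R$ and $q\cdot\nabla\psi-\psi=\frac92R^2$. Property (H3) holds by definition. Taking a maximum over $w$ preserves convexity and Lipschitz bounds.
\end{proof}

Below, ``degree'' means the degree of a trigonometric polynomial in each variable. For $y\in\R^n$ and $g\in G$, let
\[
\kappa_g(y)=\Big(\frac{2\pi}{2d+1}\Big)^nK(y-g),
\]
and let $z_g\in[-\pi,\pi)^n$ be congruent to $g-y$ modulo $2\pi\mathbb Z^n$. Integrals in $z$ are over $[-\pi,\pi)^n$.

\begin{lemma}\label{lem:K}
The kernel $K$ is even and has degree at most $d$. Moreover:
\begin{enumerate}
\item[(K1)] $\int zK=0$, $\int|z|^2K\le Cm^{-2}$ and $\int(K-\tilde K)\le Cm^{-6}=Chm^{-2}$.
\item[(K2)] $(\kappa_g(y))_g$ is a probability vector. If $P$ has degree at most $d$, then
\[
(K*P)(y)=\sum_g\kappa_g(y)P(g),\qquad\nabla(K*P)(y)=\sum_g\kappa_g(y)\nabla P(g).
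\]
\item[(K3)] $\sum_g\kappa_g(y)|z_g|^2\le Cm^{-2}$ and $|\sum_g\kappa_g(y)z_g|\le Cm^{-2}$.
\item[(K4)] If $P$ has degree at most $d$, $|P|\le\beta$ everywhere, and $|v|\le C$, then
\[
\big|(1+\lambda h)P(y-hv)-(1+\lambda h)P(y)+h\,v\cdot\nabla P(y)\big|\le Chm^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The square of $\sin(m\theta/2)/\sin(\theta/2)$ is even and has degree $m-1$, so $K$ has degree $s(m-1)\le d$. On $[-\pi,\pi]$, this ratio is at most $\min(m,\pi/|\theta|)$ in absolute value. It is at least $2m/\pi$ for $|\theta|\le\pi/m$. Each normalized factor of $K$ is therefore at most $Cm\min(1,|m\theta|^{-2s})$. Integrating gives the second moment bound, since $2s>3$. It also bounds the mass of $\{|\theta|>m^{1/n-1}\}$ by $Cm^{(1-2s)/n}\le Cm^{-6}$. This proves (K1).

The equal-weight rule on $G$ integrates exactly every trigonometric polynomial of degree at most $2d$. Applying it to $K(y-\cdot)$ times $1$, $P$ or $\nabla P$ gives (K2). In the same way, for each coordinate $l$,
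\[
\sum_g\kappa_g(y)\sin z_{g,l}=0,\qquad\sum_g\kappa_g(y)(1-\cos z_{g,l})=\int(1-\cos z_l)K\le Cm^{-2}.
\]
On $[-\pi,\pi]$ we have $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ and $|\theta-\sin\theta|\le\theta^2$, and (K3) follows.

Finally, Bernstein's inequality \cite{DL} states that $\|\partial_lP\|_\infty\le d\|P\|_\infty$ for $P$ of degree at most $d$. So the first and second derivatives of $P$ are $O(m)$ and $O(m^2)$. Taylor's formula bounds the left side of (K4) by $Ch^2m^2=Chm^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sound}}\label{app:sound}

\begin{proof}
Fix $S\in\cS$ and set $P_k=K*S_k$. By (K2), $|P_k|\le\beta$ everywhere. We proceed in two steps: (1) we extend the residual inequalities from the grid to all points; (2) we compare $P_k$ with the squared distance to a trajectory.

(1) Fix $y$ and let $\bar z=\sum_g\kappa_g(y)z_g$. By (H2), the function $(z,q)\mapsto H(t_k,y+z,q)+\frac\lambda2|z|^2$ is convex. Periodicity, Jensen's inequality and (K2) give
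\begin{align*}
\sum_g\kappa_g(y)H(t_k,g,\nabla S_k(g))
&\ge H(t_k,y+\bar z,\nabla P_k(y))-\tfrac\lambda2\sum_g\kappa_g(y)|z_g|^2\\
&\ge H(t_k,y,\nabla P_k(y))-Cm^{-2},
\end{align*}
where the last line uses (K3) and the Lipschitz bound on $H$. Averaging the inequalities $r_{k+1,g}(S)\le\res(S)$ with the weights $\kappa_g(y)$, we obtain for all $y$
\begin{equation}\label{eq:everywhere}
P_{k+1}(y)\le(1+\lambda h)P_k(y)-hH(t_k,y,\nabla P_k(y))+h\big(\res(S)+Cm^{-2}\big).
\end{equation}

(2) Let $x(\cdot)$ be a trajectory of \eqref{eq:ode}, and define
\[
E_k=\sup_{y\in\R^n}\Big(P_k(y)-\tfrac12|y-x(t_k)|^2\Big).
\]
Since $P_k$ is periodic, the supremum can be restricted to $|y-x(t_k)|\le R$.

For $k=0$ and such a point $y$, we have $S_0(g)\le\res(S)+\frac12|y+z_g-x(0)|^2$ for all $g$. Averaging and using (K3) gives $E_0\le\res(S)+Cm^{-2}$.

Next, let $q=y-x(t_{k+1})$ satisfy $|q|\le R$, and let $\Delta=x(t_{k+1})-x(t_k)$. Since $f$ is bounded and Lipschitz in $(t,x)$, we have $|\Delta|\le Ch$ and, by (H3),
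\begin{equation}\label{eq:drift}
q\cdot\Delta\le h\max_{w}q\cdot f(t_k,y-q,w)+Ch^2=hH(t_k,y,q)-\tfrac{\lambda h}2|q|^2+Ch^2 .
\end{equation}
Let $v$ be a subgradient of $H(t_k,y,\cdot)$ at $q$. Then $|v|\le C$ and
\[
H(t_k,y,\nabla P_k(y))\ge H(t_k,y,q)+v\cdot(\nabla P_k(y)-q).
\]
Inserting this in \eqref{eq:everywhere} and using (K4),
\[
P_{k+1}(y)\le(1+\lambda h)P_k(y-hv)+h\big(v\cdot q-H(t_k,y,q)\big)+h\big(\res(S)+Cm^{-2}\big).
\]
The definition of $E_k$ gives $P_k(y-hv)\le E_k+\frac12|q+\Delta-hv|^2$. Therefore
\[
(1+\lambda h)P_k(y-hv)\le(1+\lambda h)\big(E_k+\tfrac12|q|^2\big)+q\cdot\Delta-h\,v\cdot q+Ch^2 .
\]
We combine the last two displays with \eqref{eq:drift}. The terms in $v\cdot q$, in $H$ and in $\lambda h|q|^2$ cancel, which leaves
\[
P_{k+1}(y)-\tfrac12|q|^2\le(1+\lambda h)E_k+h\big(\res(S)+Cm^{-2}\big).
\]
The right side thus bounds $E_{k+1}$. By induction, $E_N\le2e^{\lambda}(\res(S)+Cm^{-2})$, which proves the theorem.
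\end{proof}

\section{Proof of Lemma~\ref{lem:solver}}

\begin{proof}
Let $\delta=\eta/\Gamma\le1$. Choose $\alpha=\delta/2$ and $\zeta=\gamma/\Gamma$, where $\gamma=\delta^2/(4+112\beta^2)$.

(1) We first analyze the weights. Since $e^x\le1+x+x^2$ for $|x|\le1$, iteration $j$ increases the quantity $\log\sum_i\exp(\zeta\sum_{j'<j}F_i(S^{j'}))$ by at most $\zeta\sum_ip_i^jF_i(S^j)+\gamma^2$. Summing over $j$ and using convexity,
\begin{equation}\label{eq:hedge}
\max_iF_i(\bar S)\le\frac1J\sum_{j,i}p^j_iF_i(S^j)+\gamma\Gamma+\frac{\Gamma\log|I|}{\gamma J}.
\end{equation}

(2) Fix $U$ in the cube, and write
\[
\sigma^j_l=\sum_ip_i^j\partial_lF_i(S^j),\qquad\omega_l^j=\sum_ip^j_iM_{il},\qquad\Delta_l^j=(S^j_l-U_l)^2\le4\beta^2.
\]
Then $|\sigma_l^j|\le\omega^j_l$ and $\sum_l\omega_l^j\le\Gamma$. Projection does not increase the distance to $U_l$, so
\[
\sigma_l^j(S^j_l-U_l)\le\frac{\omega_l^j}{2\alpha}\big(\Delta_l^j-\Delta_l^{j+1}\big)+\frac\alpha2\omega_l^j .
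\]
We have $p_i^{j+1}\le e^{2\gamma}p_i^j$, and hence $\omega_l^{j+1}-\omega^j_l\le7\gamma\omega_l^j$. Summation by parts gives
\[
\sum_{j=1}^J\omega_l^j\big(\Delta^j_l-\Delta_l^{j+1}\big)\le4\beta^2\Big(\omega_l^1+7\gamma\sum_{j=1}^J\omega_l^j\Big).
\]
Summing over $l$, we obtain
\begin{equation}\label{eq:ogd}
\frac1J\sum_{j,i}p_i^j\big(F_i(S^j)-F_i^j(U)\big)=\frac1J\sum_{j}\sigma^j\cdot(S^j-U)\le\frac{2\beta^2\Gamma}{\alpha J}+\frac{14\beta^2\gamma\Gamma}\alpha+\frac{\alpha\Gamma}2 .
\end{equation}

(3) Add \eqref{eq:hedge} and \eqref{eq:ogd}. By the choice of parameters, $\alpha\Gamma/2=\eta/4$ and $\gamma\Gamma(1+14\beta^2/\alpha)\le\eta/4$. The two remaining terms sum to at most $\eta/2$ for $J=\lceil C\delta^{-3}\log(2|I|)\rceil$. This proves \eqref{eq:gap}.
\end{proof}

\paragraph{Cost of solving \eqref{eq:program}}
A partial derivative of $S_k$ at $g$ is a linear combination of the $2d+1$ values on one grid line through $g$. The coefficients are derivatives of the normalized Dirichlet kernel, so they are at most $d$ in absolute value. By (H1), the subgradient of each $r_i$ is therefore dominated by a fixed row with $O(m)$ nonzero entries and sum $O(h^{-1}+m^2)=O(m^4)$.

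The objective term in \eqref{eq:program} adds one row that is common to all $i$. Its entries are $\sum_y\nu(y)\kappa_g(y)$, and they sum to $1$. Since $K$ is a product, this row is computed one coordinate at a time in $O(m^{n+1})$ operations. The same holds for the values of $K*\bar S_N$ on $G$.

We can thus take $\Gamma=Cm^4$. One iteration costs $O(m|I|)=O(m^{n+5})$, and $\eta=m^{-2}$ gives $J=O(m^{18}\log m)$. In total, one run of the solver costs
\begin{equation}\label{eq:cost}
O(m^{n+23}\log m).
\end{equation}

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

\begin{proof}
For $0\le k\le N$, start Alg.~\ref{alg:sample} at level $k$ from $Y_k=y$, propagate up to $x_k$, and define
\[
u_k(y)=\E\,\tfrac12|y-x_k|_\T^2,\qquad U_k=K*u_k .
\]
The function $u_k$ is measurable and periodic, with values in $[0,\beta]$. Hence $U_k$ has degree at most $d$ and values in $[0,\beta]$, and $U=(U_0,\dots,U_N)$ belongs to $\cS$.

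Let $r_i^j$ be the linearization of $r_i$ used at iteration $j$. For a record \eqref{eq:record}, set
\[
a=\nabla_yH_w(t_k,g,\hat q),\qquad\ell=v\cdot\hat q-H_w(t_k,g,\hat q).
\]
The quantities $v,a,\ell$ depend on $(k,g,j)$ and are bounded by (H1). We have $r^j_{0,g}=r_{0,g}$ and
\begin{equation}\label{eq:lin}
h\,r^j_{k+1,g}(U)=U_{k+1}(g)-(1+\lambda h)U_k(g)+h\,v\cdot\nabla U_k(g)-h\ell .
\end{equation}
We will show that, for every $0\le k\le N$,
\begin{equation}\label{eq:claim}
\sum_{g,j}p^j_{k,g}\,r^j_{k,g}(U)\le Cm^{-2}\sum_{g,j}p^j_{k,g}.
\end{equation}
We proceed in four steps: (1) we bound one step of the sampler; (2) we average this bound; (3) we treat the initial level; (4) we apply Lemma~\ref{lem:solver}.

(1) Suppose that $Y_{k+1}=y$ and that $(g,j)$ is drawn, so that $Y_k=y-hv$. Let $z\in[-\pi,\pi)^n$ be congruent to $y-g$. Let $q$ be a shortest vector congruent to $Y_k-x_k$, so that $|q|\le R$. Then $x_k$ is congruent to $y-q-hv$, and $y-x_{k+1}$ is congruent to $q+hv-hf(t_k,x_k,w)$. Using the Lipschitz bound on $f$ and then (H3),
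\begin{align*}
\tfrac12|y-x_{k+1}|_\T^2
&\le\tfrac12|q|^2+h\big(v\cdot q-q\cdot f(t_k,y-q,w)\big)+Ch^2\\
&=\tfrac12(1+\lambda h)|q|^2+h\big(v\cdot q-H_w(t_k,g+z,q)\big)+Ch^2 .
\end{align*}
By (H2), the tangent inequality at $(g,\hat q)$ reads
\[
H_w(t_k,g+z,q)\ge v\cdot q-\ell+a\cdot z-\tfrac\lambda2|z|^2 .
\]
It holds for every $q$, so $q$ need not be close to $\hat q$. Given $(g,j)$, the remaining draws are those of the sampler started at level $k$ from $y-hv$. The conditional mean of $\frac12|q|^2$ is therefore $u_k(y-hv)$. We conclude that
\begin{equation}\label{eq:onestep}
u_{k+1}(y)\le\E_{(g,j)}\Big[(1+\lambda h)u_k(y-hv)+h\big(\ell-a\cdot z+\tfrac\lambda2|z|^2\big)\Big]+Ch^2 .
\end{equation}

(2) Multiply \eqref{eq:onestep} by the normalizing factor $\sum_{g,j}p^j_{k+1,g}\tilde K(y-g)$ of the draw, and integrate over $y\in\T$. Substituting $y=g+z$ in each term gives
\begin{multline*}
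\sum_{g,j}p^j_{k+1,g}\int\tilde K(z)\Big[u_{k+1}(g+z)-(1+\lambda h)u_k(g-hv+z)\\
-h\big(\ell-a\cdot z+\tfrac\lambda2|z|^2\big)-Ch^2\Big]dz\le0 .
\end{multline*}
The bracket is bounded by a constant. By (K1), replacing $\tilde K$ with $K$ changes each integral by at most $Chm^{-2}$. After this replacement, the term $a\cdot z$ integrates to zero and the term in $h|z|^2$ contributes at most $Chm^{-2}$. Since $K$ is even, we get
\[
\sum_{g,j}p^j_{k+1,g}\Big[U_{k+1}(g)-(1+\lambda h)U_k(g-hv)-h\ell\Big]\le Chm^{-2}\sum_{g,j}p^j_{k+1,g}.
\]
Apply (K4) to $U_k$, compare with \eqref{eq:lin}, and divide by $h$. This proves \eqref{eq:claim} at level $k+1$.

(3) Let $q_g$ be a shortest vector congruent to $g-\xi(g)$. With $z$ defined as in step (1),
\[
u_0(y)\le\E_{(g,j)}\tfrac12|q_g+z|^2=\E_{(g,j)}\big[D_0(g)+q_g\cdot z+\tfrac12|z|^2\big].
\]
Integrating as in step (2) proves \eqref{eq:claim} at level $0$.

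(4) The function $U$ depends on the whole run of the solver. This is allowed, because \eqref{eq:gap} holds for all points of the cube at once. The weights $p_i^j/J$ sum to one and $r_\emptyset=0$. Hence \eqref{eq:gap} and \eqref{eq:claim} give
\[
C_1\res(\bar S)-\sum_y\nu(y)(K*\bar S_N)(y)\le Cm^{-2}-\sum_y\nu(y)(K*U_N)(y).
\]
By the definition of $c_{\bar S}$, this yields $\sum_y\nu(y)(K*K*u_N)(y)\le\sum_y\nu(y)c_{\bar S}(y)+Cm^{-2}$. The left side equals $\E\,u_N(y+z)=\E\,\frac12|y+z-x|_\T^2$, which concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Consider an output of Alg.~\ref{alg:sample}, and solve \eqref{eq:ode} from $x_0$ with $w(t)=w_k$ on $[t_k,t_{k+1})$. Since $f$ is bounded and Lipschitz in $(t,x)$, the usual error bound for Euler's method gives
\begin{equation}\label{eq:euler}
|x_N-x(1)|\le Ch .
\end{equation}
In particular, $|x_N|\le1.1$ when $m$ is large. We proceed in three steps: (1) we bound the cost; (2) we show that accepted pairs are nearly optimal; (3) we deduce (b) and (c).

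(1) Condition on the state of the algorithm at the start of a round, and let $y$ be uniform on $\Y$. If $|z|\le0.4$, then $|y\pm z-x^\pm|\le3.1<\pi$, so the Euclidean and torus distances agree. The event $|z|>0.4$ has probability at most $Cm^{-2}$ by (K1), and the distances are bounded on it. Moreover, $z$ is symmetric and $\E|z|^2\le Cm^{-2}$. Theorem~\ref{thm:round} therefore gives a constant $C_2$ such that
\begin{equation}\label{eq:EZ}
\E\,Z(y)\le C_2m^{-2}.
\end{equation}
Since $c_{\bar S}\le\beta$, the variable $Z(y)+\beta$ is nonnegative. By Markov's inequality,
\[
\mathbb P\big(Z(y)>(C_2+1)m^{-2}\big)\le\frac{\beta+C_2m^{-2}}{\beta+(C_2+1)m^{-2}}\le1-cm^{-2}.
\]
After $r$ rounds, the expected size of $\Y$ is thus at most $|G|(1-cm^{-2})^r$. The expected number of rounds is at most
\[
\sum_{r\ge0}\min\big\{1,|G|(1-cm^{-2})^r\big\}\le Cm^2\log m .
\]

In each round, we store the cumulative sums over $j$ of the weights $p^j_{k,g}$. A draw in Alg.~\ref{alg:sample} then selects $g$ among $O(m)$ candidates and finds $j$ by binary search. So one trajectory costs $O(Nm)$. A draw from $K$ takes $O(m)$ expected operations, by rejection sampling in each coordinate. The expected cost of a round is therefore dominated by \eqref{eq:cost}. The total expected cost is $O(m^{n+25}\log^2m)=O(m^{n+26})$, which proves (a).

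(2) Let $x^*\in\X$ and $y^*\in B_{3/2}$. Let $y\in G$ be a grid point nearest to $y^*$. Then $|y-y^*|\le R/(2d+1)$, so $y\in B_{1.6}$ when $m$ is large. Let $(z,x^+,x^-)$ be the draw accepted for $y$, and set $e^\pm=x^\pm-x^*$. We claim that
\begin{equation}\label{eq:key}
\max_\pm\Big[(y^*-x^*)\cdot e^\pm-\tfrac14|e^\pm|^2\Big]\ge-Cm^{-2}.
\end{equation}
Write $\mathrm{avg}$ for the average over the two signs. The acceptance test and Theorem~\ref{thm:sound} give
\[
\mathrm{avg}\,|y-x^*\pm z-e^\pm|^2+3|z|^2\le|y-x^*|^2+Cm^{-2}.
\]
When we expand the square, the terms $\pm2(y-x^*)\cdot z$ cancel. Using $2|z||e^\pm|\le4|z|^2+\frac14|e^\pm|^2$, we are left with
\[
\mathrm{avg}\Big[2(y-x^*)\cdot e^\pm-\tfrac34|e^\pm|^2\Big]\ge-Cm^{-2}.
\]
Finally, $2(y-y^*)\cdot e^\pm\le4|y-y^*|^2+\frac14|e^\pm|^2$, and \eqref{eq:key} follows.

(3) Let $\varphi\in\Phi$ and $x^*\in\X$. Since $x^*$ is interior to $B_2$, there is a vector $b$ with $|b|\le1$ such that
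\[
\varphi(x)\ge\varphi(x^*)+b\cdot(x-x^*)-\tfrac12|x-x^*|^2\qquad\text{for all }x\in B_2 .
\]
Applying \eqref{eq:key} with $y^*=x^*+b/2$ gives $\max_A\varphi\ge\varphi(x^*)-Cm^{-2}$. Conversely, \eqref{eq:euler} gives $\max_A\varphi\le\sup_\X\varphi+Ch$. Thus $A$ is $Cm^{-2}$-representative. By \eqref{eq:euler}, so is the set of exact terminal states. Also, $|A|\le2|G|\le Cm^n$.

Let $A'$ consist of the pairs whose targets lie within $R/(2d+1)$ of the sphere $\partial B_{3/2}$. There are at most $Cm^{n-1}$ such targets. Given a unit vector $b$ and $x^*\in\X$, choose $\tau\ge\frac12$ such that $y^*=x^*+\tau b$ lies on this sphere. Then \eqref{eq:key} gives $\max_{x\in A'}b\cdot x\ge b\cdot x^*-Cm^{-2}$. Together with \eqref{eq:euler}, this shows that the support functions of $A'$ and $\X$ differ by at most $Cm^{-2}$ on unit vectors. Hence $d_H(\Co(A'),\Co(\X))\le Cm^{-2}$.

Taking $C_0$ large enough makes all these errors at most $\eps$, and proves (b) and (c).
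\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(a) Here $\X=B_1$. If $A$ is $\eps$-representative, Corollary~\ref{cor:app} with $\mathcal O=\{y\}$ shows that every $y\in B_1$ is within $\sqrt{6\eps}$ of $A$. Comparing volumes gives $|A|\ge c\eps^{-n/2}$.

If $d_H(\Co(A),B_1)\le\eps$, then $A\subset B_{1+\eps}$, and for each unit vector $b$ some $x\in A$ has $b\cdot x\ge1-\eps$. It follows that $|b-x|^2\le5\eps$. Thus the balls of radius $\sqrt{5\eps}$ around $A$ cover the unit sphere, and $|A|\ge c\eps^{-(n-1)/2}$.

(b) We use the classical hidden bump argument \cite{NY}. Write $x=(x',x_n)$. Let $\X_0=\{(x',0):|x'|\le\frac12\}$, and let $\W$ be a single point. Fix a smooth function $\phi:\R^{n-1}\to[0,1]$ supported in the open unit ball, with $\phi(0)=1$. Let $\rho=C\sqrt\eps$, and choose $Q\ge c\eps^{-(n-1)/2}$ points $a_1,\dots,a_Q$ in $\{|x'|\le\frac12\}$ at mutual distances greater than $2\rho$. Define
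\[
f_0=0,\qquad f_i(x)=3\eps\,\phi\big((x'-a_i)/\rho\big)\,e_n,\quad i=1,\dots,Q .
\]
For $C$ large and $\eps$ small, all these systems satisfy Assumption~\ref{as:smooth} with $L=1$. The value to be estimated is $0$ for $f_0$ and $3\eps$ for every other $f_i$.

Run the algorithm on $f_0$ and on $f_i$ with the same random numbers. The two runs coincide unless the run on $f_0$ queries a point with $|x'-a_i|<\rho$. The output is at most $\eps$ with probability at least $2/3$ for $f_0$, and with probability at most $1/3$ for $f_i$. So the run on $f_0$ queries this region with probability at least $1/3$. The $Q$ regions are disjoint, and the expected number of oracle calls on $f_0$ is therefore at least $Q/3$.
\end{proof}

\end{document}
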